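# Rat-Corr: Tight Batch-Size Bounds for Sketch-Free Gradient Directions of Multi-Output Pearson Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch gradients of the Pearson correlation coefficient (PCC) are biased, and B2P-Corr (Yan et al., 2026) corrects them with running moment sketches. We determine how far the bias can be reduced without a sketch. Consider $k$ outputs whose prediction standard deviations lie in $[1/\kappa,1]$, and an arbitrary estimator that uses at most $B$ i.i.d. samples. Its mean must equal the population gradient up to a common positive factor and a relative error $\varepsilon$ in each output's weight. For one output, three samples give zero error. For all $k\ge2$, $\kappa\ge2$ and $\varepsilon\le1/10$, with at least $2k$ parameters, the smallest sufficient batch size is
$$\Theta\big(k\log(1+\kappa/k)\log(1/\varepsilon)\big).$$
If the prediction means and covariances with the labels are supplied, so that only the variances are missing, it is asymptotic to $\pi^{-2}k\log(\kappa/k)\log(1/\varepsilon)$ as $\kappa/k\to\infty$ and $\varepsilon\to0$. If the common factor may vary only polynomially in $1/\varepsilon$, the answer for $k\ge2$ becomes $\Theta(\kappa\log(1/\varepsilon))$. The upper bounds control the mean update, not its variance. The lower bounds hold whatever the variance.

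## 1 Introduction

PCC depends on population moments, so differentiating its mini-batch version does not give an unbiased gradient. Yan et al. [1] call this the batch-to-population (B2P) gap and give an $O(B^{-1})$ bound on the naive bias. Their method, B2P-Corr, stores running estimates of the prediction mean, the prediction variance and the covariance with the label. Its guarantee requires the parameters to move slowly enough for this sketch to keep up.

Their bias bound concerns one particular estimator. It leaves open whether a better function of the current batch could replace the sketch. Such a function has some freedom: multiplying the mean update by a positive number changes the effective learning rate but not the stationary points.

For one output, this freedom is enough to cancel the denominator of the PCC gradient. With several outputs, as in the 250-gene task of [1], each output has its own denominator, while the free factor is shared. We compute the cost of this sharing.

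**Contributions.** For prediction standard deviations in $[1/\kappa,1]$, we

(i) prove that every sketch-free estimator with $k\ge2$ outputs needs $\Omega(k\log(1+\kappa/k)\log(1/\varepsilon))$ samples to weight the outputs correctly within $1\pm\varepsilon$, even for a linear model (Theorem 5.2);

(ii) construct **Rat-Corr**, a stop-gradient pseudo-loss that matches this bound in all three parameters, and also matches its leading constant when only the variances are missing (Theorem 5.3, Corollary 5.4);

(iii) show that, for $k\ge2$, a batch much smaller than $\kappa\log(1/\varepsilon)$ forces the effective learning rate to vary widely between distributions (Theorem 5.6).

The $O(B^{-1})$ bias can therefore be made exponentially small in $B$, and we identify the best exponent up to an absolute constant.

## 2 Related Work

**Bias of Non-decomposable Objectives.** The closest work is [1], which builds on moment tracking in compositional optimization [2]. Jackknife and extrapolation methods improve the order of plug-in bias [3, 4]. The mean of any $B$-sample statistic is a polynomial of degree at most $B$ in the distribution [5], which ties optimal bias to polynomial approximation [3, 6]. Lower bounds obtained in this way fix the scale of the target, so they do not apply when an unknown positive factor is allowed. Random sample sizes with unbounded support can give exact unbiasedness [7, 8], whereas we impose a hard cap on the batch size. Cancelling a denominator by reweighting samples is familiar from volume sampling [9].

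**Rational Approximation.** For one square root, degree of order $\log\kappa\log(1/\varepsilon)$ is classical [10, 11], as is its connection with condenser capacity [12]. Our scalar approximant uses sinc quadrature [13] and replaces distant poles by a polynomial, as in [14]. Multiplying out the denominators of several approximants is an idea of Beigel, Reingold and Spielman [15]. Sherstov [16] proved a converse for conjunctions of two Boolean functions.

Our hard instance is modelled on the staggered parabolas of Minsky and Papert [17], and its analysis uses the length–area method [18]. The scalar theory alone gives no growth in $k$. The step that is new, to our knowledge, is a non-asymptotic proof that the costs of $k$ square roots with a common denominator add, with the sharp leading constant.

## 3 Correlation Objectives and Sketch-Free Estimators

### 3.1 Problem Setup

Fix $\theta\in\mathbb R^d$. For each output $j\le k$, a sample provides a prediction $f_j$, a label $y_j$ and a Jacobian $u_j=\nabla_\theta f_j$. As in [1], the label moments are known, so we standardize to $\mathbb E y_j=0$ and $\mathbb E y_j^2=1$. Write
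$$\mu_j=\mathbb E f_j,\qquad v_j=\sigma_j^2=\operatorname{Var}(f_j),\qquad C_j=\mathbb E[y_jf_j],\qquad \rho_j=C_j/\sigma_j .$$
The objective is $\sum_j\rho_j$, and we assume that differentiation and expectation commute.

Let $\mathcal P_{k,\kappa}$ be the set of joint laws of $(f_j,y_j,u_j)_{j\le k}$ with finite second moments, standardized labels and $1/\kappa\le\sigma_j\le1$ for every $j$. The outputs may be dependent. All logarithms are natural.

### 3.2 Estimators and Accuracy

A **sketch-free estimator** is a possibly randomized function $G$ of $B\ge1$ i.i.d. samples, with values in $\mathbb R^d$. An **aided estimator** also receives the exact values of all $\mu_j$ and $C_j$, which are two of the three moments stored by B2P-Corr.

A **pseudo-loss estimator** has the form $G=\sum_{i,j}w_{ij}u_j^{(i)}$. The weights depend on the batch only through its predictions and labels. This $G$ is the gradient of $\sum_{i,j}\operatorname{sg}(w_{ij})f_j^{(i)}$, where $\operatorname{sg}$ is the stop-gradient operator. The gradient of any differentiable batch loss of predictions and labels has this form.

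**Definition 3.1.** An estimator is *$\varepsilon$-accurate* if, for every $P\in\mathcal P_{k,\kappa}$, there are $\lambda(P)>0$ and $e_j(P)\in[-\varepsilon,\varepsilon]$ such that
$$\mathbb E_PG=\lambda(P)\sum_{j=1}^k\big(1+e_j(P)\big)\nabla\rho_j. \tag{1}$$
It has *spread at most $M$* if $\lambda$ can be chosen with $\lambda(P)\le M\lambda(P')$ for all $P,P'$.

Measuring error per output remains meaningful when the output gradients cancel. Section 5.3 treats cosine alignment.

### 3.3 Population Gradient Decomposition

**Lemma 3.2 (Three samples give the numerator).** We have $\nabla\rho_j=v_j^{-3/2}N_j$, where
$$N_j=v_j\,\mathbb E[y_ju_j]-C_j\operatorname{Cov}(f_j,u_j).$$
With $\Delta_j=f_j^{(1)}-f_j^{(2)}$, an unbiased estimator of $N_j$ is
$$\hat N_j=\tfrac12\,y_j^{(3)}\Delta_j\Big(\Delta_j u_j^{(3)}-f_j^{(3)}\big(u_j^{(1)}-u_j^{(2)}\big)\Big). \tag{2}$$

*Proof.* The first identity is the quotient rule, as in [1, Lemma 3.1]. For the second, use independence, $\mathbb E\Delta_j^2=2v_j$ and $\mathbb E[\Delta_j(u_j^{(1)}-u_j^{(2)})]=2\operatorname{Cov}(f_j,u_j)$. ∎

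For $k=1$, the estimator $\hat N_1$ is thus $0$-accurate, with $\lambda=\sigma_1^3$.

## 4 Method: Rat-Corr

Choose real polynomials $p,q$ such that
$$q(v)>0\quad\text{and}\quad\big|v^{3/2}p(v)/q(v)-1\big|\le\varepsilon\qquad\text{for }v\in[\kappa^{-2},1]. \tag{3}$$
Appendix B gives explicit choices. Define
$$A_j(v_1,\dots,v_k)=p(v_j)\prod_{l\ne j}q(v_l),\qquad R=\deg p+(k-1)\deg q .$$

> **Algorithm 1: Rat-Corr step with $B=2R+3$**
> 1. Compute each $\hat N_j$ from the first three samples by (2).
> 2. Split the remaining samples into $R$ pairs. From pair $s$, compute $\hat v_l^{(s)}=\frac12(f_l-f_l')^2$ for every output $l$.
> 3. Obtain $\hat A_j$ from $A_j$ by replacing each monomial $v_{l_1}\cdots v_{l_s}$ with $\hat v_{l_1}^{(1)}\cdots\hat v_{l_s}^{(s)}$.
> 4. Return $G=\sum_j\hat A_j\hat N_j$.

This is a pseudo-loss estimator. The factors in each product are independent and integrable, so $\mathbb EG=\sum_jA_jN_j$. By (3), this has the form (1) with $\lambda=\prod_lq(v_l)$.

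In the aided version, first subtract $\mu_j$ from $f_j$. Then $f_j^2$ estimates $v_j$ from one sample, and
$$y_j^{(2)}f_j^{(1)}\big(f_j^{(1)}u_j^{(2)}-f_j^{(2)}u_j^{(1)}\big)$$
estimates $N_j$ from two. Hence $B=R+2$ suffices.

**Remark.** Each degree of $q$ is paid for $k-1$ times, and each degree of $p$ only once. We therefore use poles only to resolve variances below $k^{-2}$. This is the source of $\log(\kappa/k)$.

## 5 Theoretical Study

We study (i) the optimal batch size, (ii) its version for cosine alignment, and (iii) the cost of the free factor $\lambda$.

**Assumption 5.1.** $k\ge2$, $\kappa\ge2$, $0<\varepsilon\le1/10$ and $d\ge2k$.

Let $B^\star$ be the least batch size of an $\varepsilon$-accurate sketch-free estimator. Let $B^\star_{\rm aid}\le B^\star$ be the same quantity for aided estimators. Put
$$\Lambda=\log\frac1{5\varepsilon},\qquad L=\log\frac{20}{\varepsilon}.$$

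### 5.1 Lower Bound for Arbitrary Estimators

**Theorem 5.2 (The costs of the outputs add).** Under Assumption 5.1, with $k_0=\min\{k,\lfloor\kappa\rfloor\}$, every $\varepsilon$-accurate aided estimator satisfies
$$B\ \ge\ \frac{k_0}{\pi^2}\,\log\Big(\kappa\tan\frac{\pi}{2k_0}\Big)\,\log\frac1{5\varepsilon}-\frac12. \tag{4}$$
In particular, no finite batch size is $0$-accurate for two or more outputs.

The proof is in Appendices A.1–A.2. It uses one linear model and a circle of distributions on a common finite set. The bound holds even if the estimator knows the model and sees the inputs.

Each $\sigma_j$ has a complex branch point close to its own part of the circle. A parity argument forces one common analytic function to be small somewhere on every arc in a family surrounding each branch point. These families occupy disjoint regions, so their Dirichlet energies add.

### 5.2 Matching Upper Bound

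**Theorem 5.3 (Batch size of Rat-Corr).** Let $\kappa\ge2$ and $0<\varepsilon\le1/10$.

(a) If $2\le k\le\kappa$, then
$$B^\star_{\rm aid}\le kL\Big(\frac{\log(\kappa/k)}{\pi^2}+3\Big),\qquad B^\star\le2kL\Big(\frac{\log(\kappa/k)}{\pi^2}+3\Big).$$

(b) For every $k\ge1$, there is an $\varepsilon$-accurate sketch-free estimator with $\lambda\equiv1$ and $B\le2\kappa L$.

All of these bounds are attained by pseudo-loss estimators. The proof is in Appendix B.

**Corollary 5.4 (Optimal batch size).** Under Assumption 5.1, both $B^\star$ and $B^\star_{\rm aid}$ are
$$\Theta\big(k\log(1+\kappa/k)\log(1/\varepsilon)\big),$$
with absolute constants. As $\kappa/k\to\infty$ and $\varepsilon\to0$, uniformly in $k\ge2$,
$$B^\star_{\rm aid}=(1+o(1))\,\frac{k}{\pi^2}\log\frac\kappa k\,\log\frac1\varepsilon,\qquad B^\star\le(2+o(1))B^\star_{\rm aid}.$$

*Proof.* In (4), use $\tan x\ge x$, $B+\frac12\le\frac32B$ and $\Lambda\ge0.3\log(1/\varepsilon)$. For $k\le\kappa$, compare with Theorem 5.3(a), which also gives the asymptotics. For $k>\kappa$, we have $k_0\ge\kappa/2$ and $k\log(1+\kappa/k)\in[\kappa\log2,\kappa]$, so compare with Theorem 5.3(b). ∎

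### 5.3 Cosine Alignment

Yan et al. assess gradients by their cosine with the population gradient. Our bounds extend to the cosine of the mean update.

Call an estimator *$\gamma$-aligned* if $\cos\big(\mathbb EG,\sum_j\nabla\rho_j\big)\ge\sqrt{1-\gamma^2}$ for every law in $\mathcal P_{k,\kappa}$ whose output gradients are mutually orthogonal and not all zero.

**Proposition 5.5.** Let $k\ge2$, $\kappa\ge2$, $d\ge2k$ and $0<\gamma<1$. Every $\gamma$-accurate estimator is $\gamma$-aligned. Conversely, a $\gamma$-aligned aided estimator satisfies (4) with $\varepsilon=\gamma\sqrt k$. If it is a pseudo-loss estimator, it satisfies (4) with $\varepsilon=\gamma\sqrt2$. Each converse requires the stated $\varepsilon$ to be at most $1/10$.

The proof is in Appendix A.3. For pseudo-losses with $\gamma\le1/15$, Corollary 5.4 therefore also describes cosine alignment, including the leading constant.

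### 5.4 Cost of Rescaling

For fixed $k$, the free factor reduces the dependence on $\kappa$ from linear to logarithmic. Any large saving of this kind has a cost.

**Theorem 5.6 (Small batches force a large spread).** There are absolute constants $c,T_0>0$ with the following property. Under Assumption 5.1, suppose that an $\varepsilon$-accurate aided estimator has batch size $B$ and spread at most $M$. If
$$T:=\frac{\kappa\Lambda}{B+\Lambda}\ge T_0,$$
then $M\ge\exp(c\,\Lambda\log^2T)$.

Consequently, for each fixed $a\ge0$, the least batch size with spread at most $\varepsilon^{-a}$ is $\Theta_a(\kappa\log(1/\varepsilon))$, with or without aid.

The proof is in Appendix A.4. The case $a=0$ corresponds to estimating the gradient at its true scale.

**Remark 5.7 (Scope).** These are worst-case statements at a fixed parameter. The hard instance has sparse predictions of magnitude at most $\sqrt{2k}$, and light-tailed classes may need smaller batches. We give no variance bound for Rat-Corr and report no experiments. Its purpose is to show that the lower bounds are tight.

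## 6 Conclusion

Without a sketch, the PCC gradient direction can be obtained exactly from three samples for one output. For $k\ge2$ outputs with standard deviations in $[1/\kappa,1]$, accuracy $\varepsilon$ costs $\Theta(k\log(1+\kappa/k)\log(1/\varepsilon))$ samples. Keeping the effective learning rate fixed costs $\Theta(\kappa\log(1/\varepsilon))$. Both bounds persist when only the variances are missing, so they measure what the variance sketch of B2P-Corr saves. For unaided estimators, the leading constant is determined only up to a factor of two.

## References

[1] J. Yan, Y. Miao, P. Yu, J. Huang. B2P-Corr: Batch-to-population gradient estimators for non-decomposable correlation losses. arXiv:2610.38171, 2026.

[2] M. Wang, E. X. Fang, H. Liu. Stochastic compositional gradient descent. *Math. Program.*, 2017.

[3] J. Jiao, Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory*, 2020.

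[4] L. He, S. P. Kasiviswanathan. Debiasing conditional stochastic optimization. *NeurIPS*, 2023.

[5] P. R. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.

[6] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

[7] N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Online learning of noisy data with kernels. arXiv:1005.2296, 2010.

[8] N. Chopin, F. R. Crucinio, S. S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313, 2024.

[9] M. Dereziński, M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. *NeurIPS*, 2017.

[10] E. I. Zolotarev. Application of elliptic functions to questions of functions deviating least and most from zero. *Zap. Imp. Akad. Nauk St. Petersburg*, 1877.

[11] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

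[12] A. A. Gonchar. Zolotarev problems connected with rational functions. *Math. USSR-Sb.*, 1969.

[13] F. Stenger. *Numerical Methods Based on Sinc and Analytic Functions*. Springer, 1993.

[14] A. Herremans, D. Huybrechs, L. N. Trefethen. Resolution of singularities by rational functions. *SIAM J. Numer. Anal.*, 2023.

[15] R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.*, 1995.

[16] A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 2013.

[17] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[18] L. V. Ahlfors. *Conformal Invariants*. McGraw-Hill, 1973.

# Appendix

## A Proofs of the Lower Bounds

Write $\mathbb D$ for the open unit disk and $\mathbb T$ for its boundary. We can add outputs whose predictions are independent random signs with zero Jacobian, and we can add unused parameters. It therefore suffices to treat $k=k_0\le\kappa$ and $d=2k$.

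### A.1 The hard family

Put
$$r=\frac{\kappa-1}{\kappa+1},\qquad\omega_j=e^{2\pi ij/k},\qquad a_j=r\omega_j,\qquad v_j(z)=\frac{|1-\bar a_jz|^2}{(1+r)^2}\quad(z\in\mathbb T).$$
Then $v_j(z)\in[\kappa^{-2},1]$. Since $\sum_j\omega_j=0$, the sum
$$Z=\sum_jv_j(z)=\frac{k(1+r^2)}{(1+r)^2}\le k$$
does not depend on $z$.

Under $P_z$, draw a symbol $J$ from $\{1,\dots,k\}$ together with four further symbols $[\nu]$, where $\nu\in\{\pm1,\pm i\}$. The probabilities are
$$P_z(J=j)=\frac{v_j(z)}{2Z},\qquad P_z(J=[\nu])=\frac{1+\operatorname{Re}(\bar\nu z)}8 .$$
Let $X=4\nu$ if $J=[\nu]$, and $X=0$ otherwise. Since $\sum\nu=\sum\nu^2=0$, we have $\mathbb E_zX=z$.

Independently, draw two independent uniform signs $S,Y$. The input is $(J,S,Y)$, and every label equals $Y$. Output $j$ has its own parameter $\theta_j\in\mathbb R^2\cong\mathbb C$, and
$$f_j=\sqrt{2Z}\,S\,\mathbf 1\{J=j\}+Y\Big\langle\theta_j,\frac{1-\bar a_jX}{1+r}\Big\rangle_{\mathbb R^2}.$$

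At $\theta=0$ we have $\mu_j=C_j=0$ and $\operatorname{Var}(f_j)=v_j(z)$. Thus $P_z\in\mathcal P_{k,\kappa}$, and the aid is the same for all $z$. By Lemma 3.2, $\nabla\rho_j$ is supported on block $j$, where it equals the unit complex number
$$g_j(z)=\frac{1-\bar a_jz}{|1-\bar a_jz|}.$$

Let $W_j(z)\in\mathbb C$ be block $j$ of $\mathbb E_zG$. The probability of any batch is a product of $B$ affine functions of $(z,z^{-1})$. Hence $p_j(z)=z^BW_j(z)$ is a polynomial of degree at most $2B$.

Accuracy implies the following property, which is all that the proof of Theorem 5.2 uses.

> **(H)** For every $z\in\mathbb T$ and $j\ge2$, there is $\lambda>0$ such that $|W_l(z)/\lambda-g_l(z)|\le\varepsilon$ for both $l\in\{1,j\}$.

### A.2 Proof of Theorem 5.2

Put $\eta=5\varepsilon=e^{-\Lambda}<1$ and $h=\tan(\pi/2k)$. Note that $1/\kappa<h\le1$.

**Step 1: One Blaschke product controls all ratios.** On $\mathbb T$, both $g_1$ and $W_1/g_1$ have positive real part. So $W_1$ has winding number zero, and $p_1$ has exactly $B$ zeros in $\mathbb D$, counted with multiplicity. No $p_j$ vanishes on $\mathbb T$.

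Let $\beta_0$ be the product of the factors $(z-\alpha)/(1-\bar\alpha z)$ over these $B$ zeros $\alpha$. Define
$$b_j(z)=\frac{z-a_j}{1-\bar a_jz},\qquad\beta=\beta_0^2\,b_1,\qquad Q_j=\Big(\frac{p_j}{p_1}\Big)^2\frac{b_j}{b_1}\quad(j\ge2).$$
The Blaschke product $\beta$ has degree $2B+1$, and $|\beta|=1$ on $\mathbb T$.

On $\mathbb T$ we have $g_j^2=z/b_j$, so $Q_j=(W_j/g_j)^2/(W_1/g_1)^2$. By (H),
$$|Q_j-1|\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2-1\le\eta\quad\text{on }\mathbb T.$$
The rational function $\beta(Q_j-1)$ has no poles in $\overline{\mathbb D}$. The maximum principle gives
$$|\beta\,(Q_j-1)|\le\eta\quad\text{on }\overline{\mathbb D},\text{ for every }j\ge2. \tag{5}$$

**Step 2: Disjoint regions.** The map
$$\varphi_j(z)=\frac{\omega_j-z}{\omega_j+z}$$
sends $\mathbb D$ conformally onto the right half-plane, and $\varphi_j(a_j)=1/\kappa$. Let
$$D_j(s)=\{z\in\mathbb D:|\varphi_j(z)|<s\},\qquad\Gamma_j(s)=\{z\in\mathbb D:|\varphi_j(z)|=s\}.$$

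The arc $I_j=\{\omega_je^{it}:|t|<\pi/k\}$ is mapped onto the segment $(-ih,ih)$. In the half-plane, this segment has harmonic measure greater than $1/2$ exactly at the points of modulus less than $h$. So $D_j(h)$ is the set where the harmonic measure of $I_j$ exceeds $1/2$.

The arcs $I_j$ are disjoint, so the regions $D_j(h)$ are disjoint. For $1/\kappa<s<h$, it follows that $D_j(s)$ contains $a_j$ and no other $a_l$.

**Step 3: A parity obstruction.** We claim that
$$\text{for every }j\text{ and }s\in(1/\kappa,h),\text{ some point of }\Gamma_j(s)\text{ has }|\beta|\le\eta. \tag{6}$$

Take $Q=Q_j$ if $j\ge2$, and $Q=Q_2$ if $j=1$. The number of zeros minus the number of poles of $Q$ in $D_j(s)$ is odd. Indeed, the squared factor contributes an even number, and the ratio of Blaschke factors contributes $\pm1$.

Suppose that $|\beta|>\eta$ throughout $\Gamma_j(s)$. The rest of $\partial D_j(s)$ lies on $\mathbb T$, where $|\beta|=1$. By (5), $|Q-1|<1$ on the whole boundary. The argument principle then makes the number of zeros minus poles equal to zero, a contradiction.

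**Step 4: Adding the energies.** Define the Lipschitz function
$$F=\min\{1,\ \Lambda^{-1}\log(1/|\beta|)\}\quad\text{on }\overline{\mathbb D}.$$
The map $\beta$ covers $\mathbb D$ exactly $2B+1$ times. The change of variables $w=\beta(z)$ gives
$$\int_{\mathbb D}|\nabla F|^2=\frac1{\Lambda^2}\int_{\eta<|\beta|<1}\Big|\frac{\beta'}\beta\Big|^2=\frac{2B+1}{\Lambda^2}\int_{\eta<|w|<1}\frac{dA(w)}{|w|^2}=\frac{2\pi(2B+1)}\Lambda. \tag{7}$$

Use polar coordinates $\varphi_j=se^{i\vartheta}$, with $|\vartheta|<\pi/2$. For $s\in(1/\kappa,h)$, the function $F$ vanishes at both ends of $\Gamma_j(s)$. By (6), it equals $1$ somewhere between them. Therefore $\int|\partial_\vartheta F|\,d\vartheta\ge2$, and Cauchy–Schwarz gives $\int|\partial_\vartheta F|^2d\vartheta\ge4/\pi$.

Dirichlet energy is conformally invariant, so
$$\int_{D_j(h)}|\nabla F|^2\ge\int_{1/\kappa}^h\frac4\pi\,\frac{ds}s=\frac4\pi\log(\kappa h).$$
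Summing over the $k$ disjoint regions and comparing with (7) yields
$$2B+1\ge\frac{2k}{\pi^2}\,\Lambda\log(\kappa h),$$
which is (4). ∎

### A.3 Proof of Proposition 5.5

Write $g=\sum_j\nabla\rho_j$. If the summands are orthogonal, $\gamma$-accuracy gives $\|\mathbb EG/\lambda-g\|\le\gamma\|g\|$, which implies $\gamma$-alignment. Conversely, $\gamma$-alignment gives this inequality for some $\lambda>0$, by projecting $g$ onto the ray through $\mathbb EG$.

In the hard family, $\|g\|=\sqrt k$. So (H) holds with $\varepsilon=\gamma\sqrt k$.

For a pseudo-loss estimator, fix $j\ge2$ and remove the parameter dependence of all outputs except $1$ and $j$. The predictions and labels at $\theta=0$ are unchanged. So are the weights $w_{il}$, and hence so are $W_1$ and $W_j$. The new gradient has norm $\sqrt2$, which gives (H) with $\varepsilon=\gamma\sqrt2$.

In both cases Appendix A.2 applies. ∎

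### A.4 Proof of Theorem 5.6

Use the hard family with two active outputs, so that $h=1$. Work in the coordinate $x=\varphi_2(z)$, in which $a_1$ corresponds to $x=\kappa$. Put $s_0=\Lambda/(B+\Lambda)<1$. Then $T=\kappa s_0$ and $Bs_0\le\Lambda$. We may assume $T>1$.

**Step 1: Spread limits how the zeros cluster.** The function $\tilde p=p_1/\beta_0$ is a polynomial of degree at most $2B$ with no zeros in $\overline{\mathbb D}$. We can write
$$\tilde p(z)=c_0\prod_{l=1}^{2B}(1-\bar\alpha_lz),\qquad\alpha_l\in\mathbb D,$$
where $\alpha_1,\dots,\alpha_B$ are the zeros of $\beta_0$ and some $\alpha_l$ may be zero.

On $\mathbb T$ we have $|\tilde p|=|W_1|$, which varies by a factor of at most $M(1+\varepsilon)/(1-\varepsilon)\le2M$. The maximum principle for $\tilde p$ and $1/\tilde p$ extends this bound to $\overline{\mathbb D}$.

With $\zeta_l=\varphi_2(\alpha_l)$, direct substitution gives
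$$1-\bar\alpha_lz=\frac{2(x+\bar\zeta_l)}{(1+\bar\zeta_l)(1+x)}.$$
Comparing $x=s_0$ with $x=0$ gives
$$\sum_{l=1}^{2B}\log|1+s_0/\zeta_l|\le\log(2M)+2Bs_0 .$$
Every term on the left is nonnegative.

Let $\mathcal Z$ be the multiset of zeros of $\beta$ in the coordinate $x$. It consists of $\zeta_1,\dots,\zeta_B$, each taken twice, and $\kappa$. Since $\Lambda\ge\log2$,
$$\sum_{\zeta\in\mathcal Z}\log|1+s_0/\zeta|\le2\log(2M)+4\Lambda+\log2\le2\log M+7\Lambda. \tag{8}$$

**Step 2: A kernel bound.** For $\operatorname{Re}\zeta>0$, define
$$K(s,\zeta)=\tfrac12\log\Big(1+\frac{4s\operatorname{Re}\zeta}{(s-|\zeta|)^2}\Big).$$
Since $|x+\bar\zeta|^2=|x-\zeta|^2+4\operatorname{Re}x\operatorname{Re}\zeta$, we have
$$\log\Big|\frac{x+\bar\zeta}{x-\zeta}\Big|\le K(s,\zeta)\qquad\text{when }|x|=s,\ \operatorname{Re}x>0 .$$
We claim that an absolute constant $c_1$ satisfies
$$\int_0^{s_0}K(s,\zeta)\log\frac{s_0}s\,\frac{ds}s\le c_1\log|1+s_0/\zeta|. \tag{9}$$
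By scaling, it suffices to check this for $s_0=1$.

If $|\zeta|\ge2$, then $K(s,\zeta)\le8s\operatorname{Re}(1/\zeta)$, so the integral is at most $8\operatorname{Re}(1/\zeta)$. Also $\log|1+1/\zeta|\ge\frac12\operatorname{Re}(1/\zeta)$.

If $|\zeta|<2$, substitute $s=|\zeta|e^t$. Then $K\le\log\coth(|t|/2)$ and $\log(1/s)\le\log^+(1/|\zeta|)+|t|$. The function $(1+|t|)\log\coth(|t|/2)$ is integrable on $\mathbb R$, so the integral is $O(1+\log^+(1/|\zeta|))$. On the other side,
$$\log|1+1/\zeta|\ge\tfrac12\log(1+|\zeta|^{-2})\ge\max\big\{\tfrac12\log\tfrac54,\ \log^+(1/|\zeta|)\big\}.$$
This proves (9).

**Step 3: Conclusion.** In the half-plane, $|\beta|=\prod_{\zeta\in\mathcal Z}|(x-\zeta)/(x+\bar\zeta)|$. By (6),
$$\Lambda\le\sum_{\zeta\in\mathcal Z}K(s,\zeta)\qquad\text{for }1/\kappa<s<s_0.$$
Integrate against $\log(s_0/s)\,ds/s$ and apply (8) and (9):
$$\tfrac12\Lambda\log^2T\le c_1(2\log M+7\Lambda).$$
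If $\log^2T\ge28c_1$, this gives $\log M\ge\Lambda\log^2T/(8c_1)$, which is the first assertion.

Now suppose that $M\le\varepsilon^{-a}$. Then $\log M\le4a\Lambda$, so $T=O_a(1)$ and $B+\Lambda=\Omega_a(\kappa\Lambda)$. Theorem 5.2 gives $\Lambda=O(B)$, hence $B=\Omega_a(\kappa\Lambda)$. Theorem 5.3(b) is the matching upper bound. ∎

## B Proof of Theorem 5.3

We construct $p,q$ satisfying (3) and bound $R$. Throughout, $v\in[\kappa^{-2},1]$.

**Step 1: A positive partial-fraction series.** Put $\tau=2\pi^2/L$ and $t_n=e^{n\tau}$, and define
$$\Sigma(v)=\frac\tau\pi\sum_{n\in\mathbb Z}\frac{\sqrt{t_n}}{v+t_n}.$$
Then $\sqrt v\,\Sigma(v)=\tau\sum_n\phi(n\tau-\log v)$, where $\phi(s)=\operatorname{sech}(s/2)/(2\pi)$. Its Fourier transform is $\int\phi(s)e^{-i\xi s}ds=\operatorname{sech}(\pi\xi)$. Poisson summation gives
$$|\sqrt v\,\Sigma(v)-1|\le2\sum_{l\ge1}\operatorname{sech}(lL)\le\frac{4e^{-L}}{1-e^{-L}}\le\frac\varepsilon4. \tag{10}$$
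All terms of $\Sigma$ are positive. Approximating each term within relative error $\varepsilon/4$ therefore approximates the sum within the same relative error.

**Step 2: Replacing a pole by a polynomial.** Let $0<x_0<x_1$ and $\chi=x_1/x_0$, and let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$. The polynomial
$$E(x)=\mathsf T_D\Big(\frac{x_1+x_0-2x}{x_1-x_0}\Big)\Big/\mathsf T_D\Big(\frac{x_1+x_0}{x_1-x_0}\Big)$$
satisfies $E(0)=1$. On $[x_0,x_1]$,
$$|E|\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^D\le2e^{-2D/\sqrt\chi}.$$
So $(1-E(x))/x$ is a polynomial of degree less than $D$ that approximates $1/x$ within this relative error. We apply it to $x=v+t$ with $t\ge0$, for which
$$\chi=\frac{1+t}{\kappa^{-2}+t}\le\min\{\kappa^2,\ 1+1/t\}.$$

**Step 3: Part (a).** Split the terms of $\Sigma$ into three groups.

- If $t_n\ge k^{-2}$, then $\chi\le4k^2$. Step 2 with $D=\lceil k\log(8/\varepsilon)\rceil\le kL$ gives relative error at most $\varepsilon/4$. The resulting series converges uniformly, so its sum is a polynomial of degree less than $D$.
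- If $t_n\le\kappa^{-2}/e$, replace $1/(v+t_n)$ by $\sum_{l=0}^{m-1}(-t_n)^lv^{-l-1}$, where $m=\lceil\log(4/\varepsilon)\rceil\le L$. The relative error is $(t_n/v)^m\le\varepsilon/4$. These terms sum to a linear combination of $v^{-1},\dots,v^{-m}$.
- Keep the remaining terms. Their index set $I$ satisfies $|I|\le(2\log(\kappa/k)+1)/\tau+1$.

Call the result $\tilde\Sigma$, and put
$$q(v)=v^{m+1}\prod_{n\in I}(v+t_n),\qquad p(v)=q(v)\tilde\Sigma(v)/v .$$
Then $p$ is a polynomial with $\deg p\le\deg q+D$. By (10), condition (3) holds, because $(1+\varepsilon/4)^2-1\le\varepsilon$.

Since $L>5$,
$$\deg q\le\frac L{\pi^2}\Big(\log\frac\kappa k+\frac12\Big)+L+2\le L\Big(\frac{\log(\kappa/k)}{\pi^2}+\frac32\Big).$$
It follows that
$$R+2\le k\deg q+D+2\le kL\Big(\frac{\log(\kappa/k)}{\pi^2}+3\Big).$$
The aided estimator of Section 4 uses $R+2$ samples. The unaided estimator uses $2R+3\le2(R+2)$.

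**Step 4: Part (b).** Apply Step 2 with $\chi\le\kappa^2$ and $D=\lceil\frac\kappa2\log(8/\varepsilon)\rceil$ to every term of $\Sigma$, and also to $1/v$. Let $p$ be the product of the two resulting polynomials, and let $q=1$.

The relative error in (3) is at most $(1+\varepsilon/4)^3-1\le\varepsilon$, and $R\le2(D-1)\le\kappa\log(8/\varepsilon)$. Hence $\lambda\equiv1$ and $B=2R+3\le2\kappa L$. ∎
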